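# A SHORT PROOF OF THE FEEDBACK STABILIZATION THEOREM FOR NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis constructed an explicit family of dynamical systems on the feasible set of a nonlinear programming problem, with the critical points as equilibria and the objective as a Lyapunov function. We give a short proof of his theorem. Its four algebraic assertions are read off from one uniquely solvable linear system, and the feasible set is invariant by an integrating factor. The proof needs no viability theory and removes one hypothesis. One clause of the original statement is false as printed: a strict local solution is always stable, but it is asymptotically stable if and only if it is an isolated critical point.

## 1. Introduction

A Nonlinear Programming (NLP) problem can be solved by following a differential equation whose trajectories approach its critical points; see [2,5,6,7,9,10]. Here the problem is

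$$\min\{\theta(x):x\in S\},\tag{1.1}$$

$$S:=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le 0\},\tag{1.2}$$

where $\theta:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^k$ are $C^2$ and $m<n$. The main result of Karafyllis [6, Theorem 2.3] gives a family of vector fields with the following properties.

Property 1: Each field is explicit and locally Lipschitz, and leaves $S$ positively invariant.

Property 2: Its equilibria in $S$ are the Karush-Kuhn-Tucker (KKT) points.

Property 3: The objective decreases away from these points, and all feasible trajectories approach the set of KKT points.

The proof in [6] treats the two inclusions in Property 2 by separate matrix computations. It obtains solutions from Nagumo's theorem, which requires a description of the contingent cone of $S$, and obtains convergence from Barbalat's lemma. The KKT multiplier rule is quoted.

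Later works treat other vector fields and allow infeasible initial points. Karafyllis and Krstic [7] use extensions of LaSalle's theorem and a stronger compactness assumption. Allibhoy and Cortés [2] define their field by a parametric quadratic program. We know of no simpler proof of the theorem than the original one.

The present paper makes two contributions.

- We prove the theorem, for the whole family of fields, from the linear system (2.6) below. Its two equations are the two identities for the derivatives of the constraints, and the uniqueness of its solution characterizes the KKT points. Nagumo's theorem, contingent cones, Barbalat's lemma and the multiplier rule are not used.
- We sharpen the statement. A definiteness hypothesis on the parameters is dropped, and the stability clause is corrected to a necessary and sufficient condition.

Several ingredients are known. An elimination like the one in (2.6) motivates the field in [6, Remark 2.6], although it is not used in the proof there. The matrix $M$ below arises, up to scaling, from quadratic slack variables in [5,9]. Recovering KKT multipliers from a nonsingular least-squares problem is an idea used by Glad and Polak [4]. Invariance by a differential inequality is the barrier function argument (compare [2, Lemma 2.1]). Our arguments for limit sets and stability are those of LaSalle and Lyapunov (see [8]).

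Section 2 states and proves the theorem. Section 3, which is not needed for Section 2, shortens the convergence proof for the algorithm of [6]. Section 4 gives two examples and Section 5 concludes. Two brief auxiliary proofs are in the Appendix.

**Notations** A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and gradients are row vectors. Vector inequalities and the positive part $v^+$ are taken componentwise. The argument $x$ is usually omitted. Stability is understood relative to $S$. For the solution $x(t)$ starting at $x_0$, the set $\omega(x_0)$ consists of all limits of sequences $x(t_i)$ with $t_i\to\infty$.

## 2. Reducing the feedback stabilization theorem to a linear system

The assumptions are those of [6].

**(H1)** *$S\ne\varnothing$, and $\{x\in S:\theta(x)\le\theta(x_0)\}$ is compact for each $x_0\in S$.*

**(H2)** *At each $x\in S$, the gradients of all $h_i$ and of those $g_j$ that vanish at $x$ are linearly independent.*

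Let $A$ and $B$ be the Jacobian matrices of $h$ and $g$. Put $d:=(\nabla\theta)'$, $G:=\operatorname{diag}(g)$ and

$$H:=I_n-A'(AA')^{-1}A,\qquad Q:=BHB'-G,\tag{2.1}$$

with $H:=I_n$ if $m=0$. Thus $H$ is the orthogonal projection onto $\ker A$, and $\ker H=\operatorname{range}A'$.

**Definition 2.1:** *The set $\Phi$ of critical (KKT) points consists of those $x\in S$ at which $d+A'\lambda+B'\mu=0$ and $\mu'g=0$ for some $\lambda\in\mathbb R^m$ and some $\mu\ge0$ in $\mathbb R^k$.*

The next fact is also in [6]. Its standard proof is included in the Appendix.

**Lemma 2.2:** *Under (H2), the symmetric matrix $Q$ is positive definite on $S$.*

We may therefore define

$$P:=Q^{-1}BH,\qquad M:=H-P'QP,\qquad v:=Pd,\qquad \xi:=Md.\tag{2.2}$$

**Theorem 2.3:** *Assume (H1) and (H2). Let $R_1(x)\in\mathbb R^{n\times n}$, $R_2(x)\in\mathbb R^{k\times k}$ and the scalar functions $a_j,b_j,c_j$ $(j=1,\dots,k)$ be $C^1$ near $S$. Suppose that on $S$ the matrix $R_1$ is symmetric positive definite, $R_2$ is symmetric positive semidefinite, $a_j,b_j,c_j\ge0$ and $b_j+c_j>0$. For integers $p_j\ge1$, set*

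$$D:=\operatorname{diag}(a_j),\qquad R_3:=\operatorname{diag}\big(b_j+c_j(v_j^+)^{2p_j}\big),\qquad u:=(R_2G-D)v,$$

$$F:=-MR_1\xi-P'(Gu+R_3v^+),\tag{2.3}$$

$$w:=BHR_1\xi-(Q+G)u-R_3v^+.\tag{2.4}$$

*Then $F$ is locally Lipschitz, and at every $x\in S$:*

*a) $AF=0$;*

*b) $\nabla\theta\,F<0$ if $x\notin\Phi$;*

*c) $F=0$ if and only if $x\in\Phi$;*

*d) $BF=GQ^{-1}w-R_3v^+$.*

*Moreover, the system*

$$\dot x=F(x)\tag{2.5}$$

*has the following properties.*

*1) Each $x_0\in S$ is the initial point of a unique solution, which exists and lies in $S$ for all $t\ge0$.*

*2) All points of $\Phi$ are equilibria. Each strict local solution of (1.1) belongs to $\Phi$ and is stable. It is locally asymptotically stable if and only if it is an isolated point of $\Phi$.*

*3) For each $x_0\in S$, the set $\omega(x_0)$ is non-empty, compact and positively invariant, and it lies in $\Phi\cap\{\theta=l\}$ for some $l\le\theta(x_0)$.*

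**Remark 2.4:** The field (2.3) is the field (2.4) of [6]. The statement differs from [6, Theorem 2.3] in two respects.

- There, $R_2$ or $D$ must be positive definite. We do not require this.
- There, every strict local solution is claimed to be asymptotically stable. Example 4.1 refutes the claim, and statement (2) proves it in every case in which it is true. The isolation condition appears as a hypothesis in the later paper [7].

**Remark 2.5:** From the theory of differential equations we use only the following facts about a locally Lipschitz field on an open set $U$ (see [8, Chapter 3]). Each $x_0\in U$ has a unique maximal solution $\varphi_t(x_0)$. It is continuous in $(t,x_0)$, and it exists for all $t\ge0$ if it stays in a compact subset of $U$.

**Proof of Theorem 2.3:** Let $U\supseteq S$ be an open set on which the parameters are $C^1$ and $AA'$ and $Q$ are invertible. Replace $b_j,c_j$ by their absolute values, which changes nothing on $S$. Then $R_3v^+\ge0$ on $U$. The maps $F$ and $w$ are locally Lipschitz on $U$, being built from $C^1$ functions, absolute values and positive parts.

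*Step 1: The linear system.* Fix $x\in U$. For data $(q,z)\in\mathbb R^n\times\mathbb R^k$, consider the equations

$$f=H(q-B'y),\qquad Bf+Gy=z\tag{2.6}$$

in the unknowns $(f,y)$. Substituting the first into the second gives $Qy=BHq-z$. Since $HB'=P'Q$, there is exactly one solution:

$$f=Mq+P'z,\qquad y=Q^{-1}(BHq-z).\tag{2.7}$$

*Step 2: Statements (a) and (d).* Take the data $(R_1\xi,\ Gu+R_3v^+)$. By (2.3), (2.4) and (2.7), the solution is $(-F,\ u+Q^{-1}w)$. The first equation of (2.6) gives (a), because $AH=0$. The second equation is (d). Both hold throughout $U$.

*Step 3: Statements (b) and (c).* Let $x\in S$ and take the data $(d,0)$, for which the solution is $(\xi,v)$. By Definition 2.1, $x\in\Phi$ means that $H(d+B'\mu)=0$ and $G\mu=0$ for some $\mu\ge0$. These equations say that $(0,-\mu)$ solves the same system. By uniqueness,

$$x\in\Phi\iff \xi=0\ \text{ and }\ v\le0.\tag{2.8}$$

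If $x\in\Phi$, then $\xi=0$, $v^+=0$ and $Gv=-B\xi=0$. Hence $Gu=(GR_2-D)Gv=0$, and $F=0$.

If $x\notin\Phi$, multiply (2.3) by $-d'$. As $M$ is symmetric,

$$-\nabla\theta\,F=\xi'R_1\xi+v'(GR_2G-GD)v+v'R_3v^+.$$

All three terms are non-negative, since $g\le0$. The first is positive if $\xi\ne0$, and the last is positive if some $v_j>0$. By (2.8), one of these cases occurs. This proves (b) and (c).

*Step 4: Statement (1).* Let $x(t)$ be the maximal forward solution in $U$ starting at $x_0\in S$. By (a), $h(x(t))=0$. Let $\sigma_j(t)$ be the $j$-th component of $Q^{-1}w$ at $x(t)$. By (d), $\frac{d}{dt}g_j(x(t))\le\sigma_j(t)g_j(x(t))$, so an integrating factor gives

$$g_j(x(t))\le g_j(x_0)\exp\Big(\int_0^t\sigma_j(s)\,ds\Big)\le0 .$$

Thus $x(t)\in S$, and $\theta(x(t))$ is non-increasing by (b) and (c). By (H1) the solution stays in a compact subset of $S$, so it exists for all $t\ge0$.

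*Step 5: Statement (3).* Monotonicity and (b) give

$$\theta(\varphi_s(\bar x))<\theta(\bar x)\qquad\text{for all }\bar x\in S\setminus\Phi,\ s>0.\tag{2.9}$$

By Step 4, $\omega(x_0)$ is a non-empty compact subset of $S$, and $\theta(x(t))$ has a finite limit $l\le\theta(x_0)$. If $x(t_i)\to\bar x$ with $t_i\to\infty$, then $\theta(\varphi_s(\bar x))=\lim_i\theta(x(t_i+s))=l$ for all $s\ge0$. So $\theta(\bar x)=l$, and $\bar x\in\Phi$ by (2.9). In particular $\omega(x_0)$ consists of equilibria and is invariant.

*Step 6: Statement (2).* The points of $\Phi$ are equilibria by (c). A strict local solution $x^*$ lies in $\Phi$, by (2.9) with $s$ small. For every small $\rho>0$, we have $\theta>\theta(x^*)$ on the compact set $\{x\in S:|x-x^*|=\rho\}$. If $x_0\in S$ is close enough to $x^*$, then $\theta>\theta(x_0)$ on this set too, and the solution from $x_0$ never reaches it. This is stability.

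If $x^*$ is isolated in $\Phi$, take $\rho$ so small that the closed ball of radius $\rho$ contains no other critical point. Then (3) gives $\omega(x_0)=\{x^*\}$, so $x(t)\to x^*$. If $x^*$ is not isolated in $\Phi$, there are other equilibria arbitrarily close to it, and it is not asymptotically stable. ◁

## 3. Convergence of the numerical scheme

Suppose that there are no equality constraints. The algorithm of [6, Theorem 3.1] can be described as follows.

**Algorithm:** Fix $r>0$, $\varepsilon\in(0,r)$, $\gamma\in(0,1)$ and $x_0\in S$. For $x\in S$, let

$$I(x):=\Big\{j:\max_{0\le s\le\varepsilon}g_j(x+sF(x))>-\varepsilon\Big\},\qquad C(x):=\{y\in\mathbb R^n:g_j(y)\le0\text{ for all }j\in I(x)\}.$$

A *trial point* for $(x,s)$ is any point $y\in C(x)$ nearest to $x+sF(x)$. It is *accepted* if

$$y\in S\quad\text{and}\quad\theta(y)\le\theta(x)+\gamma s\nabla\theta(x)F(x).\tag{3.1}$$

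If $F(x_i)=0$, put $x_{i+1}=x_i$. Otherwise compute trial points for $(x_i,s)$ with $s=r,r/2,r/4,\dots$, and let $x_{i+1}$ be the first one accepted.

**Theorem 3.1:** *Under the hypotheses of Theorem 2.3 with $m=0$, the algorithm is well defined and all accumulation points of $(x_i)$ lie in $\Phi$.*

**Remark 3.2:** As in [6], we compare the trial point with the exact solution. The usual rejected-step argument for Armijo's rule [3, Section 1.2] then replaces the explicit estimates of [6].

**Proof:** Trial points exist because $C(x)$ is closed and contains $S$. The following claim is proved in the Appendix.

**Claim:** *Let $z_i\in S$, $z_i\to z\notin\Phi$ and $0<\tau_i\to0$, and let $y_i$ be a trial point for $(z_i,\tau_i)$. Then $y_i$ is accepted for all large $i$.*

For a constant sequence $z_i$, the Claim shows that the halving stops. Now suppose that a subsequence of $(x_i)$ tends to $z\notin\Phi$. Then no iterate lies in $\Phi$, since the sequence would be constant from there on. Let $s_i$ be the step accepted at $x_i$.

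The values $\theta(x_i)$ decrease and are bounded below, so (3.1) gives $s_i\nabla\theta(x_i)F(x_i)\to0$. As $\nabla\theta(z)F(z)<0$, we have $s_i\to0$ along the subsequence. For its large indices, the step $2s_i$ was therefore tried and rejected. This contradicts the Claim. ◁

## 4. Examples

**Example 4.1:** The correction in statement (2) is unavoidable. Take $n=2$ and

$$h(x)=x_2,\qquad g(x)=x_1^2-1,\qquad\theta(x)=\int_0^{x_1}s^3\sin^2(1/s)\,ds.$$

The integrand, extended by $0$ at $s=0$, is $C^1$, so $\theta$ is $C^2$. The set $S=[-1,1]\times\{0\}$ is compact. We have $\nabla h=(0,1)$ everywhere and $\nabla g=(\pm2,0)$ where $g$ is active. Thus (H1) and (H2) hold.

The integrand has the sign of $s$ outside a countable set, so the origin is the unique global solution. However, $\nabla\theta$ vanishes at the points $(1/(N\pi),0)$, $N=1,2,\dots$, which therefore lie in $\Phi$. Hence the origin is not asymptotically stable for any vector field that vanishes on $\Phi$. For related gaps between minimality and stability in gradient systems, see [1].

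**Example 4.2:** The hypothesis that we dropped can affect the speed of convergence. Take $n=1$, $m=0$, $\theta(x)=x$, $g(x)=-x$, $R_1=1$, $R_2=0$ and a constant $a_1=a\ge0$. On $S=[0,\infty)$ we find $v=-1/(1+x)$, $\xi=x/(1+x)$ and

$$F(x)=-\frac{x(x+a)}{(1+x)^2}.$$

For $a>0$, solutions tend to $0$ exponentially. For $a=0$, which [6] excludes, non-zero solutions decay like $1/t$.

## 5. Conclusions

The algebraic part of Karafyllis's theorem amounts to solving (2.6) for two choices of data. One choice produces the vector field and its constraint identities, and the other characterizes the KKT points. Because the constraint identities hold on a neighborhood of $S$, elementary facts about differential equations give the rest. This proves every assertion of the original theorem under weaker hypotheses, except asymptotic stability at non-isolated critical points, which is false.

## Appendix

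**Proof of Lemma 2.2:** On $S$ we have $y'Qy=|HB'y|^2+\sum_j|g_j|y_j^2\ge0$. If this vanishes, then $y$ is supported on the active indices and $B'y\in\ker H=\operatorname{range}A'$. By (H2), $y=0$. ◁

**Proof of the Claim:** By Theorem 2.3, $\varphi_{\tau_i}(z_i)\in S\subseteq C(z_i)$. Continuity of $F$ and of the flow gives

$$\varphi_{\tau_i}(z_i)=z_i+\int_0^{\tau_i}F(\varphi_t(z_i))\,dt=z_i+\tau_iF(z_i)+o(\tau_i).$$

The point $y_i$ is at least as close to $z_i+\tau_iF(z_i)$, so $y_i=z_i+\tau_iF(z_i)+o(\tau_i)$ as well. In particular $g(y_i)-g(z_i)\to0$.

For $j\in I(z_i)$ we have $g_j(y_i)\le0$ by construction, and for the other indices we have $g_j(z_i)\le-\varepsilon$. Hence $y_i\in S$ for large $i$. Finally, the mean value theorem and (b) give

$$\frac{\theta(y_i)-\theta(z_i)}{\tau_i}-\gamma\nabla\theta(z_i)F(z_i)\longrightarrow(1-\gamma)\nabla\theta(z)F(z)<0 .$$

Thus (3.1) holds for large $i$. ◁
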